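# Minimax-Optimal Online Learning of Group-Stable Coalition Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

A coordinator repeatedly partitions $n$ agents whose additively separable preferences are unknown. From noisy feedback, it must decide whether some partition resists all deviations by at most $k$ agents, and form such a partition if one exists. Cohen and Wooldridge bound the expected number of rounds in which existence is missed by $O(n^4h\log T)$, and the regret by $\Gamma$ times this quantity. Here $T$ is the horizon, $h$ is the squared ratio of the noise level to the certification margin, and $\Gamma$ is the largest regret of a single round. We determine the optimal form of both bounds for $h\ge1$. Under semi-bandit feedback, our algorithm has existence error $O(h(n^2+n\log h))$, which does not depend on the horizon, and regret $O(\Gamma h(n^2+n\log T))$. Under coalition-level bandit feedback, the factor $n$ in front of the logarithms becomes $k$. In expectation, the algorithm falsely declares existence at most once over all time. We prove lower bounds that match all four rates up to absolute constants, for every $k$ and all sufficiently long horizons.

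## 1 Introduction

A hospital rearranges its ward teams every month. Its managers do not know who works well with whom, and the questionnaires they collect are unreliable. They would like an arrangement that no handful of staff would jointly abandon. Trying out new teams is informative but disruptive, so they also want to know how many trials are needed.

*Hedonic games* [5, 2] are the standard model for such problems. Cohen and Wooldridge [4] recently introduced an online learning version aimed at *group stability*. In every round, a learner forms a partition and predicts whether a stable one exists. It is evaluated by its prediction errors and by the total instability of the partitions it forms.

Their algorithm, UCB-LCB-GS, keeps a confidence interval for each pair of agents. Let $\sigma$ be the noise level, let $\Delta_\star>0$ be the amount by which the best partition exceeds the required stability margin, and let $h=\sigma^2/\Delta_\star^2$. In this introduction we assume $h\ge1$. Their main theorems give $O(n^2)$ false declarations of existence, existence error $O(n^4h\log T)$, and regret $O(\Gamma n^4h\log T)$. Under coalition-level feedback, a variant reduces $n^4$ to $n^3$ [4, Proposition F.3], and the optimal dependence on $n$ is left open [4, Appendix F.6].

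**Our Contributions.** We give an algorithm, *Search, Verify and Commit for Group Stability* (**SVC-GS**), whose expected number of false declarations is at most any prescribed $\delta\in(0,1]$. It needs no knowledge of $T$, $\Delta_\star$ or $\Gamma$. For $\delta=1$, its guarantees compare as follows, up to constants (Sections 3 and 4).

| Feedback | Metric | Best bound in [4] | This paper |
|---|---|---|---|
| semi-bandit | existence error | $n^4h\log T$ | $h(n^2+n\log h)$ |
| semi-bandit | regret | $\Gamma n^4h\log T$ | $\Gamma h(n^2+n\log T)$ |
| coalition-level | existence error | $n^3h\log T$ | $h(n^2+k\log h)$ |
| coalition-level | regret | $\Gamma n^3h\log T$ | $\Gamma h(n^2+k\log T)$ |

Exploring with the grand coalition while keeping the pairwise intervals of [4] would already give $O(n^2h\log T)$ exploration rounds under semi-bandit feedback. Our bounds go further by separating the cost of *finding* a stable partition, which is paid once, from the smaller cost of *verifying* it, which grows with the required confidence.

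We then show that every term in the last column is necessary, for every $k$ (Section 5). These lower bounds rest on an embedding of Boolean formulas into symmetric hedonic games in which the stability gap can be computed exactly against groups of any size.

**Related Work.** The closest work is [4], whose model we adopt. Earlier online learning in hedonic games concerns welfare, fairness or single-agent stability; see the survey in that paper.

Our schedule follows phased exploration in combinatorial partial monitoring [3], where exploitation lasts exponentially long in a squared gap estimate. We calibrate this length as a scaled e-value [11]. Our coalition-level estimator is a Hadamard weighing design [9].

In ordinary bandits, a known attainable threshold permits bounded regret [6]. Here it permits bounded existence error but not bounded regret, because a partition does not reveal the value of deviating from it. For testing the feasibility of a linear program in dimension $d$, Gangrade et al. [8] obtain an upper bound with a similar two-term shape, quadratic in $d$, and a lower bound linear in $d$.

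Estimating an optimal value can be easier than finding an optimizer, as the logarithmic savings in estimating an $\ell_1$ norm show [12]; see [13] for linear bandits. To exclude such savings, we use codes with short 3-CNF descriptions and large dual distance. This idea comes from property testing [1], and the codes are built from sparse matrices in the manner of Gallager [7].

## 2 Preliminaries

Let $N=[n]$ with $n\ge2$. A game is a symmetric profile $\mathbf v=(v_{i,j})$ with $v_{i,i}=0$, and $u_i(D)=\sum_{j\in D}v_{i,j}$ for $D\subseteq N$. The coalition of $i$ in a partition $\pi$ is $\pi(i)$. Her *loss* from moving to $D$ is $\lambda_i(\pi,D)=u_i(\pi(i))-u_i(D)$.

For a nonempty $C\subseteq N$, the set $\Lambda_C(\pi)$ of *deviations* by $C$ consists of the partitions $\pi'$ that agree with $\pi$ when restricted to $N\setminus C$ and satisfy $\pi'(i)\ne\pi(i)$ for all $i\in C$.

**Definition 1** ($(\varepsilon,k)$-Strong Nash Stability [4])**.** *Fix $\varepsilon\ge0$ and $1\le k\le n$. A partition $\pi$ is $(\varepsilon,k)$-strongly Nash stable, or simply* stable*, if*
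$$\mathrm{Gap}_k(\pi,\mathbf v):=\min_{1\le|C|\le k}\ \min_{\pi'\in\Lambda_C(\pi)}\ \max_{i\in C}\lambda_i(\pi,\pi'(i))\ \ge\ \varepsilon .$$

In round $t$, the learner uses its past observations to choose a partition $\pi^t$ and a bit $d_t$, where $d_t=1$ declares that a stable partition exists. There are two feedback models.

- Under *semi-bandit feedback*, it sees $v_{i,j}$ plus noise for every pair sharing a coalition in $\pi^t$.
- Under *coalition-level bandit feedback*, it sees $u_i(\pi^t(i))$ plus noise for every agent $i$.

The noises are independent, identically distributed over time, and $\sigma^2$-subgaussian, meaning that $\mathbb Ee^{a\xi}\le e^{a^2\sigma^2/2}$ for all real $a$.

On a game with a stable partition, the *existence error* and the *regret* are
$$\mathcal E^{\exists}_{\varepsilon,T}=\sum_{t\le T}\Pr[d_t=0],\qquad \mathcal R_{\varepsilon,T}=\sum_{t\le T}\mathbb E\big(\varepsilon-\mathrm{Gap}_k(\pi^t,\mathbf v)\big)^+ .$$
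A learner is *$\delta$-sound* if $\sum_{t\le T}\Pr[d_t=1]\le\delta$ on every game without a stable partition. This is the form of guarantee in [4, Theorem 3.1], and it bounds the non-existence error defined there. Finally, let
$$\Delta_\star=\max_\pi\mathrm{Gap}_k(\pi,\mathbf v)-\varepsilon,\qquad \Gamma=\max_\pi\big(\varepsilon-\mathrm{Gap}_k(\pi,\mathbf v)\big)^+,\qquad h=\sigma^2/\Delta_\star^2 .$$
Asymptotic notation hides absolute constants only.

## 3 A Search-and-Verify Algorithm under Semi-Bandit Feedback

Algorithm 1 runs in epochs indexed by powers of two $m$. It has two parameters that depend on the feedback model. In this section they are $r=1$ and $\nu=n$.

> **Algorithm 1** Search, Verify and Commit for Group Stability (**SVC-GS**)
>
> **Input:** $n,k,\sigma,\varepsilon$ and $\delta\in(0,1]$. Set $X_{r/2}=0$.
>
> **For** $m=r,2r,4r,\dots$:
> 1. During the $4m$ *exploration rounds* of steps 2 and 3, set $d_t=\mathbb 1\{X_{m/2}\ge4m\}$.
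> 2. *Search.* Spend $m$ rounds computing an estimate $\hat{\mathbf v}$. Choose $\pi_m\in\arg\max_\pi\mathrm{Gap}_k(\pi,\hat{\mathbf v})$.
> 3. *Verify.* Spend $3m$ fresh rounds computing an estimate $\hat g_m$ of $\mathrm{Gap}_k(\pi_m,\mathbf v)$.
> 4. *Commit.* Form $\pi_m$ and set $d_t=1$ for $X_m$ rounds, where
> $$X_m=\left\lfloor\frac{\delta}{6nm}\exp\left(\frac{m\,\big((\hat g_m-\varepsilon)^+\big)^2}{20\,\nu\sigma^2}\right)\right\rfloor .$$

**Search Phase.** The learner forms the grand coalition $m$ times and lets $\hat{\mathbf v}$ be the profile of sample means. As in [4], we assume an oracle for the max-min problem. It is called once per epoch.

**Verification Phase.** The learner forms the grand coalition $3m$ more times. Consider any agent $i$ and any coalition $D$ that she can reach as a member of a deviating group of size at most $k$. Plugging in the new sample means gives an estimate $\hat\lambda_{i,D}$ of $\lambda_i(\pi_m,D)$. The value $\hat g_m$ is the gap of Definition 1 with these estimates in place of the losses.

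**Commitment Phase.** Stronger evidence leads to a longer commitment. After a long commitment, the learner keeps declaring existence while it explores again. This is permitted because $d_t$ concerns the game, not the partition currently formed, and it is what removes the horizon from the existence error.

**Analysis of Non-Existence Error.**

**Theorem 3.1** (Non-Existence Error Bound)**.** *SVC-GS is $\delta$-sound for every $T$, however $\pi_m$ is chosen in step 2.*

*Proof sketch.* The candidate is fixed before it is verified. If it is unstable, the exponential in step 4 has expectation at most $\sqrt2\,n$. The expected lengths of all wrong commitments therefore have a small sum (Appendix A.1).

**Analysis of Existence Error and Regret.**

**Theorem 3.2** (Existence Error Bound)**.** *If $\Delta_\star>0$, then for every $T$,*
$$\mathcal E^{\exists}_{\varepsilon,T}=O\Big(1+h\Big(n^2+n\log\frac{1+h}{\delta}\Big)\Big).$$

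**Theorem 3.3** (Regret Bound)**.** *If $\Delta_\star>0$, then for every $T$,*
$$\mathcal R_{\varepsilon,T}=O\Big(\Gamma+\Gamma h\Big(n^2+n\log\frac T\delta\Big)\Big).$$

*Proof sketch.* Once $m$ exceeds a multiple of $n^2h$, the search finds a partition with most of the margin, except with rapidly decaying probability. Then $X_m$ grows exponentially in $m/(nh)$. Existence errors stop when $X_m\ge8m$, and exploration stops when $X_m\ge T$ (Appendix A.2).

## 4 Coalition-Level Bandit Feedback

Now let $\nu=k$, and let $r$ be the least power of two that is at least $n$. Only the collection of estimates changes.

Let $H$ be an $m\times m$ Hadamard matrix, so its entries are $\pm1$ and $H^\top H=mI$. A *sweep* of a partition $\{B_1,\dots,B_p\}$ lasts $m$ rounds. In its $a$-th round, the blocks $B_b$ with $H_{a,b}=1$ are merged into one coalition and the remaining blocks into another. If $i\in B_c$ reports $R_i^1,\dots,R_i^m$, we set
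$$\hat u_i(B_b)=\frac2m\sum_{a=1}^mH_{a,b}H_{a,c}R_i^a\qquad(b\ne c).\tag{1}$$

The search sweeps the partition into singletons and sets $\hat v_{i,j}=\frac12\big(\hat u_i(\{j\})+\hat u_j(\{i\})\big)$. The verification forms $\pi_m$ for $m$ rounds, then sweeps $\pi_m$, and then sweeps the singletons. Appendix B defines $\hat\lambda_{i,D}$ from these three batches.

**Theorem 4.1** (Coalition-Level Feedback)**.** *With these changes, SVC-GS is $\delta$-sound. If $\Delta_\star>0$, then for every $T$,*
$$\mathcal E^{\exists}_{\varepsilon,T}=O\Big(n+h\Big(n^2+k\log\frac{1+h}\delta\Big)\Big),\qquad \mathcal R_{\varepsilon,T}=O\Big(\Gamma n+\Gamma h\Big(n^2+k\log\frac T\delta\Big)\Big).$$

Verification can thus be cheaper than under semi-bandit feedback. In the model of [4], the noise of a report does not grow with the size of the coalition, and a deviator's new coalition differs from an existing one, or from the empty set, in at most $k$ agents.

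## 5 Matching Lower Bounds

In this section the noise is $\mathcal N(0,\sigma^2)$. Let $\mathcal V(\Delta)$ be the set of games with
$$\Delta_\star\ge\Delta\qquad\text{and}\qquad\max_i\sum_j|v_{i,j}|\le22\varepsilon .$$
All of them have $\Gamma\le23\varepsilon$. We now write $h=\sigma^2/\Delta^2$, and we keep $\nu=n$ under semi-bandit feedback and $\nu=k$ under coalition-level feedback.

There are absolute constants $c>0$ and $n_0$ such that the next two theorems hold in both models for all $n\ge n_0$, $1\le k\le n$, $0<\Delta\le c\varepsilon$ and $T\ge1$. The learner may be randomized and may know $T$ and $\Delta$.

**Theorem 5.1** (Existence Error Lower Bound)**.** *Consider a $\delta$-sound learner, and let $E=\sup_{\mathcal V(\Delta)}\mathcal E^{\exists}_{\varepsilon,T}$.*

*(a) For every $\delta>0$, we have $E+\delta\ge\frac12\min\{T,\ cn^2h\}$.*

*(b) If $\delta\le1\le h$, then $E+1\ge c\min\big\{T,\ h\big(n^2+\nu\log\frac{1+h}\delta\big)\big\}$.*

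**Theorem 5.2** (Regret Lower Bound)**.** *Every learner, sound or not, satisfies*
$$\sup_{\mathcal V(\Delta)}\mathcal R_{\varepsilon,T}\ \ge\ c\min\{\Delta T,\ \varepsilon n^2h\}+c\,\varepsilon\nu h\log\Big(1+\frac{\Delta T}{\varepsilon\nu h}\Big).$$

*Proof sketch.* We build games whose nearly stable partitions are the satisfying assignments of a formula. Their gaps are governed by the small unknown utilities of one special agent, and none of these partitions reveals those utilities. Finding a good assignment then costs order $n^2h$ unstable rounds. When the formula describes a suitable code, deciding whether a good assignment exists costs just as many. The logarithmic terms follow from changes of measure (Appendix C).

If $T\ge(\varepsilon n^2h/\Delta)^2$ and $h\ge1$, then $\Delta T\ge\varepsilon n^2h$ and $\Delta T/(\varepsilon\nu h)\ge\sqrt T$. Combining the upper and lower bounds gives the following.

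**Corollary 5.3** (Minimax Rates)**.** *In the same range, suppose that $h\ge1$ and $T\ge(\varepsilon n^2h/\Delta)^2$. Over $\mathcal V(\Delta)$, the minimax existence error of $1$-sound learners is $\Theta(h(n^2+\nu\log h))$, and the minimax regret is $\Theta(\varepsilon h(n^2+\nu\log T))$. SVC-GS attains both at once.*

## 6 Conclusions, Limitations, and Future Work

Finding a group-stable partition takes order $n^2h$ rounds, and merely detecting that one exists is no easier. Each further unit of log-confidence costs order $nh$ rounds under semi-bandit feedback and $kh$ rounds under coalition-level feedback.

Our hard games have utilities of order $\varepsilon$. They show that the bounds cannot be improved as functions of $n,k,T,\sigma,\Delta_\star$ and $\Gamma$ in the range of Corollary 5.3. They do not exclude better bounds in special regimes such as $\varepsilon=0$ or $\Gamma\gg\varepsilon$. We have not shown that the additive term $n$ in Theorem 4.1 is necessary; it matters only when $h<1/n$. The constants in the lower bounds are not optimized. Like [4], we rely on an optimization oracle, and efficient algorithms for structured games remain to be found.

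## A Proofs for Section 3

We let the algorithm run forever, so that every $X_m$ is defined. Each phase starts at a stopping time and therefore sees fresh noise. We keep $r$ and $\nu\le n$ general, and use only two properties of each epoch.

- **(S)** For every agent $i$ and all signs $a_j\in\{\pm1\}$, the sum $\sum_{j\ne i}a_j(\hat v_{i,j}-v_{i,j})$ is $(4n\sigma^2/m)$-subgaussian.
- **(V)** Given the history before verification, every error $\hat\lambda_{i,D}-\lambda_i(\pi_m,D)$ is $\omega^2$-subgaussian, where $\omega^2=5\nu\sigma^2/m$.

Both hold under semi-bandit feedback, since each of these quantities is a signed sum of the errors of at most $n-1$ independent sample means. Each property concerns at most $n2^{n-1}\le e^n$ random variables.

### A.1 Proof of Theorem 3.1

**Lemma A.1.** *On every game, $\sum_m\mathbb E\big[X_m\mathbb 1\{\pi_m\text{ is unstable}\}\big]\le\delta/2$.*

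*Proof.* Condition on the history before verification, and suppose that $\pi_m$ is unstable. Fix a deviation $(C,\pi')$ with $|C|\le k$ in which every deviator loses less than $\varepsilon$. Let $\xi_i$ be the error of $\hat\lambda_{i,\pi'(i)}$. Then $(\hat g_m-\varepsilon)^+\le\max_{i\in C}|\xi_i|$. For an independent standard Gaussian $\zeta$, property (V) gives
$$\mathbb Ee^{\xi_i^2/(4\omega^2)}=\mathbb Ee^{\zeta\xi_i/(\sqrt2\omega)}\le\mathbb Ee^{\zeta^2/4}=\sqrt2 .$$
Bounding the maximum over $C$ by a sum, the conditional expectation of $X_m$ is at most $\sqrt2\delta/(6m)$. Finally, $\sum_m1/m\le2$. ∎

An exploration round of epoch $2m$ declares existence only if $X_m\ge8m$, and this epoch has $8m$ exploration rounds. The total number of declarations is therefore at most $2\sum_mX_m$. If no stable partition exists, Lemma A.1 bounds its expectation by $\delta$. ∎

### A.2 Proofs of Theorems 3.2 and 3.3

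Let $M_0=1024n^2h$.

**Lemma A.2.** *If $m\ge M_0$, then with probability at least $1-2e^{-m/M_0}$,*
$$X_m\ge\Big\lfloor\frac{\delta}{6nm}e^{m/(80\nu h)}\Big\rfloor .$$

*Proof.* By (S) and a union bound, $\max_i\sum_j|\hat v_{i,j}-v_{i,j}|\le\Delta_\star/8$ except with probability $e^{n-m/(512nh)}$. On this event, replacing $\mathbf v$ by $\hat{\mathbf v}$ changes every loss, and hence every gap, by at most $\Delta_\star/8$. Thus $\mathrm{Gap}_k(\pi_m,\mathbf v)\ge\varepsilon+3\Delta_\star/4$.

By (V), no loss is underestimated by more than $\Delta_\star/4$ during verification, except with probability $e^{n-m/(160\nu h)}$. On both events, $\hat g_m\ge\varepsilon+\Delta_\star/2$, which gives the bound on $X_m$. The two failure probabilities sum to at most $2e^{n-2nm/M_0}\le2e^{-m/M_0}$. ∎

**Lemma A.3.** *Let $M\ge M_0$. Let $Y_m$ be positive integers such that $m\ge80\nu h\log(6nmY_m/\delta)$ for all epochs with $M\le m\le T$. Then*
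$$\sum_{m\le T}8m\Pr[X_m<Y_m]\le48M .$$

*Proof.* Epochs with $m<M$ contribute at most $16M$. For the others, Lemma A.2 gives $\Pr[X_m<Y_m]\le2e^{-m/M_0}$. Since $me^{-m/M_0}\le2\int_{m/2}^me^{-x/M_0}dx$, they contribute at most $32M_0$. ∎

*Existence error.* We have $\mathcal E^{\exists}_{\varepsilon,T}\le4r+\sum_{m\le T}8m\Pr[X_m<8m]$. Put $a=320\nu h$. From $\log m\le\log a+m/a$ we get
$$80\nu h\log(48nm^2/\delta)\le80\nu h\log(48na^2/\delta)+m/2 .$$
So Lemma A.3 applies with $Y_m=8m$ and $M=\max\{M_0,\ 160\nu h\log(48na^2/\delta)\}$. As $\nu\le n$,
$$\mathcal E^{\exists}_{\varepsilon,T}=O\Big(r+h\Big(n^2+\nu\log\frac{1+h}\delta\Big)\Big).\tag{2}$$

*Regret.* Commitments to stable partitions cost nothing. By Lemma A.1, the other commitments cost at most $\Gamma\delta/2$ in expectation. Epoch $2m$ begins within the horizon only if $m\le T$ and $X_m<T$. The expected number of exploration rounds is thus at most $4r+\sum_{m\le T}8m\Pr[X_m<T]$. Lemma A.3 with $Y_m=T$ and $M=\max\{M_0,\ 80\nu h\log(6nT^2/\delta)\}$ gives
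$$\mathcal R_{\varepsilon,T}=O\Big(\Gamma r+\Gamma h\Big(n^2+\nu\log\frac T\delta\Big)\Big).\tag{3}$$
Setting $r=1$ and $\nu=n$ proves both theorems. ∎

## B Proof of Theorem 4.1

Since $r\le2n$, it suffices to check (S) and (V) with $\nu=k$. Appendix A.1 and the bounds (2) and (3) then apply.

*Sweeps.* Agent $i\in B_c$ reports
$$R_i^a=\sum_{b'}\tfrac12(1+H_{a,b'}H_{a,c})\,u_i(B_{b'})+\eta_i^a ,$$
where $\eta_i^a$ is noise. Substituting into (1) and using orthogonality of the columns gives, for $b\ne c$,
$$\hat u_i(B_b)-u_i(B_b)=\frac2m\sum_aH_{a,b}H_{a,c}\,\eta_i^a .$$
For distinct $b$, these coefficient vectors are orthogonal, and each has squared norm $4/m$. Hence
$$\sum_{b\ne c}\alpha_b\big(\hat u_i(B_b)-u_i(B_b)\big)\quad\text{is }(4\sigma^2\|\alpha\|_2^2/m)\text{-subgaussian}.\tag{4}$$

*Property (S).* The signed sum is the average of $\sum_ja_j(\hat u_i(\{j\})-v_{i,j})$ and $\sum_ja_j(\hat u_j(\{i\})-v_{i,j})$. The first is $(4n\sigma^2/m)$-subgaussian by (4). So is the second, by (4) and independence across agents. The same then holds for their average.

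*Property (V).* For each reachable pair $(i,D)$, fix a group $C\ni i$ of size at most $k$ and a deviation by $C$ that takes $i$ to $D$. Then $D\setminus C=B\setminus C$ for some $B\in\pi_m\cup\{\emptyset\}$. Consequently, for some $\alpha_j\in\{0,\pm1\}$,
$$\lambda_i(\pi_m,D)=u_i(\pi_m(i))-u_i(B)-\sum_{j\in C\setminus\{i\}}\alpha_jv_{i,j}.$$
Define $\hat\lambda_{i,D}$ by estimating the three terms from the three batches: the average report under $\pi_m$, the sweep of $\pi_m$, and the sweep of the singletons. Omit the first two terms if $B=\pi_m(i)$, and the second if $B=\emptyset$. The batches are independent, so by (4) the error is subgaussian with parameter at most
$$\big(1+4+4(k-1)\big)\sigma^2/m\le5k\sigma^2/m .\qquad∎$$

## C Proofs for Section 5

We use the chain rule for relative entropy and three standard inequalities (see [10, Chapters 14 and 15]). For laws $P,P'$ and an event $F$, write $\mathrm{KL}=\mathrm{KL}(P\|P')$. Then
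$$\mathrm{TV}(P,P')\le\sqrt{\mathrm{KL}/2},\qquad P(F^c)+P'(F)\ge\tfrac12e^{-\mathrm{KL}},\qquad \mathrm{KL}\ge P(F)\log\tfrac1{P'(F)}-\log2 .$$
These are Pinsker's inequality, the Bretagnolle–Huber inequality, and a consequence of data processing. Throughout, $n$ is sufficiently large and $\Delta/\varepsilon$ is sufficiently small.

### C.1 Embedding Formulas into Games

Let $\varphi$ be a CNF formula with $M\ge1$ variables and $M'$ clauses, each with one to three literals. Let $J\subseteq[M]$ satisfy $3|J|+1\le k$. For $\tau\in\mathbb R$, $w\in\mathbb R^M$ and $x\in\{0,1\}^M$, put
$$f(x)=\tau+\langle w,x\rangle,\qquad f_J(x)=\min\{f(y):\ y\in\{0,1\}^M,\ y\ge x,\ y_j=x_j\text{ for }j\notin J\}.$$
Call $(\tau,w)$ *admissible* if $|\tau|+\|w\|_1\le\varepsilon/2$.

**The game.** We describe the utilities as a weighted graph, with $L=2\varepsilon$. A *chain* is a path on an odd number of agents whose edges have weight $4L$. Its agents in odd positions are *ports*. Those in even positions are *links*, and have no other edges.

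Take disjoint chains $A,B,Q,P_1,\dots,P_M$. The chain $Q$ has exactly $|J|+1$ ports, one of which is the special agent $s$. The other chains are as long as needed. An edge "to a chain" ends at a fresh port of that chain other than $s$, so every port except $s$ has at most one edge outside its chain. Add the following.

1. For each $j$, an edge of weight $L$ between $P_j$ and $A$, and another between $P_j$ and $B$.
2. An edge of weight $\varepsilon-\tau$ from $s$ to $A$.
3. Three *guards*, each with an edge of weight $L$ to her *friend* and an edge of weight $-L$ to her *enemy*. Guard $g_0$ has her friend in $A$ and her enemy in $B$. Guards $g_A$ and $g_B$ have their friends in $A$ and $B$ respectively, and both have enemy $s$.
4. For each $j$, a *selector* $p_j$ with edges of weight $2L$ to $A$, $2L$ to $B$, $L$ to $P_j$, and $-w_j$ to $s$. If $j\in J$, she also has an edge of weight $L$ to $Q$.
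5. For each clause with $\kappa$ literals, a *clause agent*. She has an edge of weight $\kappa L$ to $A$, an edge of weight $L$ to $P_j$ for each literal $x_j$, and an edge of weight $-L$ to $P_j$ for each literal $\neg x_j$.

This uses at most $17M+9M'+15$ agents. Any $n\ge40(M+M')$ can be reached by lengthening $A$ and, if parity requires it, adding a second guard of type $g_0$.

For each satisfying assignment $x$, the *canonical partition* $\pi_x$ has three coalitions:

- $A$, $g_0$, $g_A$, the clause agents, and $P_j\cup\{p_j\}$ for all $j$ with $x_j=1$;
- $B$, $g_B$, and $P_j\cup\{p_j\}$ for all $j$ with $x_j=0$;
- $Q$.

**Lemma C.1** (Embedding)**.** *If $(\tau,w)$ is admissible, then:*

*(a) $\sum_j|v_{i,j}|\le22\varepsilon$ for every agent $i$;*

*(b) every non-canonical partition has $\mathrm{Gap}_k\le\varepsilon/2$;*

*(c) $\mathrm{Gap}_k(\pi_x,\mathbf v)=\varepsilon+f_J(x)$ for every satisfying assignment $x$.*

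*Proof.* **(a)** The non-chain edges of any port, including $s$, have total absolute weight at most $3L$. A chain agent therefore has total at most $11L$, and any other agent has total at most $7L$.

**(b)** Suppose that every unilateral move from $\pi$ loses more than $\varepsilon/2$. We show that $\pi$ is canonical.

A link that is apart from one of her neighbors can join that neighbor without loss. So each chain lies within one coalition.

A guard with utility at most $0$ can move without loss, by becoming a singleton or, if she already is one, by joining her friend. So every guard is with her friend and apart from her enemy. In particular, $A$, $B$ and $Q$ lie in three different coalitions.

Suppose that $P_j$ is with neither $A$ nor $B$. Then $p_j$ has utility at most $2L+|w_j|$, and she can obtain $2L$ by moving to whichever of $A,B$ she is not with. This is a contradiction. Set $x_j=1$ if $P_j$ is with $A$, and $x_j=0$ if it is with $B$. The coalition of $P_j$ is worth $3L$ to $p_j$, and any other is worth at most $2L$, so $p_j$ is with $P_j$.

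Consider a clause with $\rho$ true literals under $x$. To its agent, the coalition of $A$ is worth at least $\rho L$, and exactly $2\rho L$ more than the coalition of $B$. Every other coalition is worth $0$. If $\rho=0$, she has two best coalitions and can move without loss. So $\rho\ge1$, the coalition of $A$ beats all others by at least $L$, and she belongs to it. Hence $x$ satisfies $\varphi$ and $\pi=\pi_x$.

**(c)** *Upper bound.* Let $y$ attain $f_J(x)$. Move $Q$ and the selectors $p_j$ with $y_j>x_j$ into the coalition of $A$. At most $3|J|+1\le k$ agents move. Agent $s$ loses
$$L-(\varepsilon-\tau)+\langle w,y\rangle=\varepsilon+f(y)\ge\varepsilon/2 .$$
A moving selector loses $w_j\le\varepsilon/2$, and the other members of $Q$ lose at most $0$. The gap of this deviation is $\varepsilon+f_J(x)$.

*Lower bound.* Consider a deviation from $\pi_x$ to $\pi'$ by a group of any size. Call an agent *hurt* if she loses at least $3\varepsilon/2$. Since $\varepsilon+f_J(x)\le3\varepsilon/2$, we may assume that no deviator is hurt. Non-deviators keep their relation to each other, so

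> $(*)$ two hurt agents are together in $\pi'$ if and only if they are together in $\pi_x$.

If a chain edge were cut, both endpoints would lose at least $4L-3L$, contradicting $(*)$. So the chains stay intact, and the loss of a port other than $s$ is determined by her one outside edge.

Next, $P_j$ stays with whichever of $A,B$ it was with, since otherwise both ends of their common edge are hurt. Each guard stays with her friend for the same reason.

The chains $A$ and $B$ stay apart, since otherwise $g_0$ and her enemy are joined and hurt. The chains $Q$ and $B$ stay apart as well. Otherwise $g_B$ and $s$ are joined, $g_B$ loses $L$, and $s$, who is then apart from $A$, loses at least $L-\|w\|_1\ge3\varepsilon/2$.

By the computation in (b), a clause agent separated from $A$ would be hurt, and so would her port in $A$. So the clause agents stay with $A$.

If $p_j$ is separated from $P_j$, her port in $P_j$ is hurt, so she is not. Her new utility then exceeds $2L+\varepsilon/2$. This requires that $j\in J$ and that she is with both $Q$ and the other one of $A,B$. As $Q$ is apart from $B$, we must have $x_j=0$, with $p_j$, $Q$ and $A$ together.

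If $Q$ were apart from $A$, these facts would give $\pi'=\pi_x$, which is impossible. So $\pi'$ arises by merging $Q$, and some selectors $p_j$ with $j\in J$ and $x_j=0$, into the coalition of $A$. The hurt agent $g_A$ is not a deviator and is joined with $s$, so $s$ is a deviator. Her loss is at least $\varepsilon+f_J(x)$. ∎

**The feedback.** Fix $\varphi$, $J$ and $\tau$, and let only $w$ vary. In a given round, let $S$ be the set of indices $j$ such that $p_j$ is with $s$. Up to known shifts and signs, the only observations that depend on $w$ are:

- $w_j$ plus noise, for each $j\in S$;
- under coalition-level feedback, also $\sum_{j\in S}w_j$ plus noise.

The relative entropy between $w$ and $w'$ in this round is therefore
$$\frac1{2\sigma^2}\Big[\sum_{j\in S}(w_j-w'_j)^2+\Big(\sum_{j\in S}(w_j-w'_j)\Big)^2\Big],\tag{5}$$
where the second term is absent under semi-bandit feedback. Canonical partitions have $S=\emptyset$. By Lemma C.1(b), a learner with regret at most $R$ on an admissible game forms at most $2R/\varepsilon$ non-canonical partitions in expectation.

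### C.2 Games That Are Hard to Verify

**Lemma C.2.** *There is an absolute constant $K\ge2$ with the following property. In each feedback model, there are a formula with a distinguished variable $x_0$, a set $J$, a number $\tau$, a vector $w^0$ and a finite set $\mathcal W$ of vectors, all admissible, such that:*

*(a) under $w^0$, the maximum of $f_J$ over satisfying assignments is $\Delta$ subject to $x_0=0$ and $-\Delta$ subject to $x_0=1$, while under each $w\in\mathcal W$ these values are interchanged;*

*(b) for every $S$, the divergence (5) between $w^0$ and $w$, averaged over $w\in\mathcal W$, is at most $K/(\nu h)$.*

*The formula can be embedded with $n$ agents, even after one clause is added.*

*Proof.* Both formulas below have size $O(q)$, so they fit whenever $q\le c_1n$, for an absolute constant $c_1>0$.

*Semi-bandit feedback, or $k\le6$.* Let $q=\lfloor c_1n\rfloor$, $J=\emptyset$ and $\tau=0$. The formula forces $y_j=x_0$ and $z_j=1-x_0$ for $j\in[q]$. The vector $w^0$ gives weight $0$ to $x_0$, weight $-\Delta/q$ to each $y_j$, and weight $\Delta/q$ to each $z_j$. Let $\mathcal W=\{-w^0\}$. Then (a) is immediate. The first term of (5) is at most $4/(qh)$ and the second is at most $2/h$, which gives (b).

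*Coalition-level feedback with $k\ge7$.* Let $q=\min\{\lfloor(k-1)/6\rfloor,\lfloor c_1n\rfloor\}=\Theta(k)$. The variables are $x_0$ and $y_j^+,y_j^-,z_j^+,z_j^-$ for $j\in[q]$. The formula forces $y_j^\pm=x_0$ and $z_j^\pm\le x_0$. Let $J$ index the $2q$ variables $y_j^\pm$, and let $\tau=\Delta$.

The variable $x_0$ always has weight $-2\Delta$. Under $w^0$, all other weights vanish. For each $\theta\in\{\pm1\}^q$, the set $\mathcal W$ contains the vector that gives weight $\pm\mu\theta_j$ to both $y_j^\pm$ and $z_j^\pm$, where $\mu=2\Delta/q$.

Claim (a) is clear for $w^0$. Take $w\in\mathcal W$. If $x_0=0$, all variables are $0$, and raising the variables of negative weight in $J$ gives $f_J=\Delta-q\mu=-\Delta$. If $x_0=1$, the $y$-variables all equal $1$ and their weights cancel. The best choice of the $z$-variables then gives $-\Delta+q\mu=\Delta$.

In (5), the first sum is at most $4q\mu^2$. The second has the form $\mu^2(\sum_ja_j\theta_j)^2$ with $|a_j|\le2$, so its average over $\theta$ is at most $4q\mu^2$. The average divergence is at most $16/(qh)$. ∎

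### C.3 Proof of Theorem 5.1

**Part (a).** We construct two priors on games, one mostly with a stable partition and one mostly without, and show that the learner cannot tell them apart.

*Step 1: a code.* Let $b$ be a large even integer. There is a matrix $G\in\mathbb F_2^{b\times b/2}$, with at most four ones per row, in which no nonempty set of at most $b/200$ rows sums to zero.

To see this, let each row be the sum of four independent uniform unit vectors. If $j$ given rows sum to zero, their $4j$ draws can be matched into equal pairs. This has probability at most $(4j-1)!!\,(2/b)^{2j}\le(4j/b)^{2j}$. The total failure probability is at most $\sum_{1\le j\le b/200}(16ej/b)^j<1$.

Put $\ell=2500$ and $d=\ell b$. Split $x\in\mathbb F_2^d$ into $b$ blocks of length $\ell$, and let $\mathrm{par}(x)\in\mathbb F_2^b$ list the block parities. Define
$$\mathcal C=\{x:\ \mathrm{par}(x)\in\mathrm{Im}\,G\}.$$
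The dual code $\mathcal C^\perp$ consists of the vectors of $(\mathrm{Im}\,G)^\perp$ with each coordinate repeated $\ell$ times. So $|\mathcal C^\perp|\le2^b$, and every nonzero dual word has weight greater than $d/200$.

The system $\mathrm{par}(x)=Gy$ consists of $b$ parity equations of bounded length. Introducing variables for partial sums turns it into a 3-CNF formula of size $O(b)$ whose satisfying assignments project onto $\mathcal C$. We embed this formula with $b=\Theta(n)$ and $J=\emptyset$. For $\theta\in\mathbb R^d$, give $x_j$ the weight $\mu\theta_j$ and all other variables the weight $0$, where
$$\mu=1600\,\ell\Delta/b,\qquad\tau=2\Delta-\mu d/\sqrt{2\pi}.$$

*Step 2: the priors.* Let $x(\theta)_j=\mathbb 1\{\theta_j>0\}$. Prior 0 is $\mathcal N(0,I_d)$. Prior 1 is prior 0 conditioned on $x(\theta)\in\mathcal C$. Its density with respect to prior 0 is
$$\sum_{z\in\mathcal C^\perp}\chi_z(\theta),\qquad\text{where }\chi_z(\theta)=\prod_{j:z_j=1}(-\operatorname{sign}\theta_j).\tag{6}$$
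Nonzero dual words have weight at least three, so under both priors the coordinates are pairwise independent standard Gaussians. By Chebyshev's inequality, with probability tending to $1$ as $b\to\infty$,
$$\|\theta\|_1\le d\qquad\text{and}\qquad\Delta\le\tau+\mu\sum_j\theta_j^+\le3\Delta .$$
The first condition gives admissibility, since $\mu d=1600\ell^2\Delta$. Under prior 1, the assignment $x(\theta)$ belongs to $\mathcal C$. So by Lemma C.1, the game lies in $\mathcal V(\Delta)$ with probability at least $0.9$.

Under prior 0, $\mathrm{par}(x(\theta))$ is uniform. At most $2^{b/2}2^{0.47b}$ vectors lie within Hamming distance $b/10$ of $\mathrm{Im}\,G$. So with probability tending to $1$, every $x\in\mathcal C$ differs from $x(\theta)$ in at least $b/10$ coordinates. The number of coordinates with $|\theta_j|<1/(20\ell)$ has mean at most $b/25$, and is at most $b/20$ with probability tending to $1$. On these events, every $x\in\mathcal C$ satisfies
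$$\mu\Big(\sum_j\theta_j^+-\langle\theta,x\rangle\Big)=\mu\sum_{j:\,x_j\ne x(\theta)_j}|\theta_j|\ge\frac{\mu b}{400\ell}=4\Delta .$$
Thus $f\le-\Delta$ on all satisfying assignments. By Lemma C.1, the game has no stable partition with probability at least $0.9$.

*Step 3: indistinguishability.* Let $\alpha=10^{-6}$ and $t_0=\alpha\sigma^2/(2\mu^2)=\Theta(n^2h)$. Let $\mathcal H$ be the history of a fixed number of rounds, at most $t_0$, including the learner's randomness. Let $P_0$ and $P_1$ be its laws under the two priors. We claim that $\mathrm{TV}(P_0,P_1)\le0.2$.

In either feedback model, the informative observations have the form $\mu\langle a,\theta\rangle+\mathcal N(0,\sigma^2)$. The vectors $a$ are determined by the past, and their squared norms sum to at most $2d$ per round. So the matrix $\Psi=(\mu/\sigma)^2\sum aa^\top$, summed over all these observations, has trace at most $\alpha d$.

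Under prior 0, the posterior of $\theta$ is $\mathcal N(\bar\theta,(I+\Psi)^{-1})$ for some $\bar\theta$ determined by $\mathcal H$. The law of total variance gives
$$\mathbb E_0\|\bar\theta\|_2^2=d-\mathbb E_0\operatorname{tr}(I+\Psi)^{-1}\le\alpha d .$$
With $P_0$-probability at least $0.9$, we therefore have $\|\bar\theta\|_2^2\le10\alpha d$. Fix such a history. Then at most $d/1000$ coordinates have $|\bar\theta_j|>1/10$.

Let $U\sim\mathcal N(0,I_d)$ and $Z\sim\mathcal N(0,\Psi)$ be independent. Since $e^{-U^\top\Psi U/2}=\mathbb E_Ze^{\mathrm i\langle Z,U\rangle}$ (the Hubbard–Stratonovich identity),
$$\mathbb E_0[\chi_z(\theta)\mid\mathcal H]=\det(I+\Psi)^{1/2}\ \mathbb E_Z\,\mathbb E_U\big[\chi_z(\bar\theta+U)\,e^{\mathrm i\langle Z,U\rangle}\big].$$
The determinant factor is at most $e^{\alpha d/2}$. The inner expectation is a product over coordinates, and every factor has modulus at most $1$. For every real $\xi$,
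$$\big|\mathbb E[\operatorname{sign}(U_j)e^{\mathrm i\xi U_j}]\big|=\big|\mathbb E[\operatorname{sign}(U_j)\sin(\xi U_j)]\big|\le\big(\mathbb E\sin^2(\xi U_j)\big)^{1/2}\le1/\sqrt2 .$$
Shifting the argument of the sign by at most $1/10$ changes this expectation by at most $0.2/\sqrt{2\pi}<0.08$. So each coordinate with $z_j=1$ and $|\bar\theta_j|\le1/10$ contributes a factor of modulus below $0.8<e^{-1/5}$. For every nonzero $z\in\mathcal C^\perp$, it follows that
$$\big|\mathbb E_0[\chi_z(\theta)\mid\mathcal H]\big|\le\exp\Big(\frac{\alpha d}2-\frac15\Big(\frac d{200}-\frac d{1000}\Big)\Big)\le e^{-d/2500}=e^{-b}.$$

The likelihood ratio $dP_1/dP_0$ is the posterior expectation of (6). On the histories just considered, it is at least $1-(2/e)^b\ge0.9$. Hence $\mathrm{TV}(P_0,P_1)=\mathbb E_0(1-dP_1/dP_0)^+\le0.2$.

*Step 4: conclusion.* For every $t\le t_0+1$, Step 3 gives $P_1[d_t=0]+P_0[d_t=1]\ge0.8$. Discarding the exceptional games of Step 2 removes at most $0.2$ from this sum. Summing over $t\le\min\{T,t_0+1\}$ gives $E+\delta\ge\frac12\min\{T,t_0\}$.

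**Part (b).** If the minimum in (a) equals $T$, we are done. So assume that $E+1\ge cn^2h/2$, and put $t=\lfloor2E\rfloor+1$. If $t>T$, we are again done. Otherwise, note that $t\ge4(1+h)$, because $n$ is large and $h\ge1$.

Add the clause $\neg x_0$ to the formula of Lemma C.2. The game of $w^0$ then lies in $\mathcal V(\Delta)$, and the games of $\mathcal W$ have no stable partition. By the chain rule and Lemma C.2(b), some $w\in\mathcal W$ has divergence at most $Kt/(\nu h)$ from $w^0$ over the first $t$ rounds.

Pick one of these rounds uniformly at random. The learner declares existence in it with probability at least $1/2$ under $w^0$, and at most $\delta/t$ under $w$. Hence
$$\frac{Kt}{\nu h}\ge\frac12\log\frac t\delta-\log2\ge\frac12\log\frac{1+h}\delta .$$
Since $E+1\ge t/2$, averaging this bound with (a) and decreasing $c$ proves (b). ∎

### C.4 Proof of Theorem 5.2

Let $R$ be the supremum of the regret over $\mathcal V(\Delta)$. We bound $R$ below by each of the two terms separately.

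*The cost of searching.* We use Assouad's method. Take $q=\Theta(n)$ pairs of variables, with clauses forcing $x_j'=1-x_j$. Let $J=\emptyset$, $\tau=-3\Delta$ and $\mu=4\Delta/q$. For $\theta\in\{\pm1\}^q$, give $x_j$ the weight $\mu\theta_j$ and $x_j'$ the weight $-\mu\theta_j$. These weights are admissible, and on satisfying assignments
$$f(x)=\Delta-2\mu\,D(x,\theta),\qquad\text{where }D(x,\theta)=\big|\{j:2x_j-1\ne\theta_j\}\big| .$$
All these games lie in $\mathcal V(\Delta)$.

Let $x^t$ be the assignment of $\pi^t$ if $\pi^t$ is canonical, and a fixed satisfying assignment otherwise. In both cases, round $t$ costs at least $2\mu D(x^t,\theta)-\Delta$. In the second case, this holds because the quantity never exceeds $7\Delta\le\varepsilon/2$.

If $\theta$ and $\theta'$ differ in one coordinate, then (5) is at most $6\mu^2/\sigma^2=96/(q^2h)$, and it vanishes in canonical rounds. Suppose that $R\le\varepsilon q^2h/384$. Then the divergence over all $T$ rounds is at most $1/2$, and by Pinsker's inequality so is the total variation distance.

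For uniform $\theta$, each coordinate of $x^t$ is therefore wrong with probability at least $1/4$. This gives $R\ge T(\mu q/2-\Delta)=\Delta T$. We conclude that
$$R\ge\min\{\Delta T,\ \varepsilon q^2h/384\}.$$

*The cost of verifying.* Take the games of Lemma C.2, all of which lie in $\mathcal V(\Delta)$. Under $w^0$, the expected number of non-canonical rounds is at most $2R/\varepsilon$. So some $w\in\mathcal W$ has divergence at most $u:=2KR/(\varepsilon\nu h)$ from $w^0$ over $T$ rounds.

Let $F_t$ be the event that $\pi^t$ is canonical with $x_0=0$. Round $t$ costs at least $\Delta$ on $F_t^c$ under $w^0$, and at least $\Delta$ on $F_t$ under $w$. The Bretagnolle–Huber inequality gives $2R\ge\frac12\Delta Te^{-u}$. As $K\ge2$, this implies $ue^u\ge\Delta T/(\varepsilon\nu h)$. Since $e^{2u}\ge1+ue^u$, we obtain
$$R\ge\frac{\varepsilon\nu h}{4K}\log\Big(1+\frac{\Delta T}{\varepsilon\nu h}\Big).$$
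Averaging the two bounds proves the theorem. ∎
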